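\documentclass{article}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cw}{{\mathcal W}}
\newcommand{\cx}{{\mathcal X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\trees}{\mathrm{trees}}
\newcommand{\OvA}{\mathrm{OvA}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator*{\argmax}{argmax}

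\title{Random Reductions from Multiclass to Binary:\\ A Short Proof of the Approximation Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Sabato and Shalev-Shwartz used VC theory to bound approximation error from below. Their result says that when $k\gg d$ labels are split at random into two groups, a class of VC dimension $d$ can hardly predict the group better than a constant does. Randomly labeled trees and short random output codes therefore perform poorly. We give a short, direct proof that needs no auxiliary sample and no uniform convergence theorem, and that treats both models of a random split together. It quotes only the lemmas of Sauer and Hoeffding. It also reaches the stated threshold on $k$, where the original argument loses a logarithmic factor. In addition, we give a short proof that Multiclass SVM essentially contains the tree classifiers.
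\end{abstract}

\section{Introduction}

A multiclass predictor assigns to each instance $x\in\cx$ a label from $[k]=\{1,\ldots,k\}$. Such predictors are often assembled from binary classifiers, each responsible for telling one group of labels from another. Tree-based classifiers (TC) and Error Correcting Output Codes (ECOC) are both built this way. When nothing is known about the labels, it is tempting to form the groups at random.

\citet{DSS} showed that this is a poor choice when the labels are many. Suppose that no label has probability above $10/k$, that the binary class has VC dimension $d$, and that a random fraction $\mu\le 1/2$ of the labels is marked negative. Their Lemma~3.8 states that if
\begin{equation}\label{eq:threshold}
k\ \ge\ C\,\frac{d+\ln(1/\delta)}{\nu^2},
\end{equation}
then with probability at least $1-\delta$ every hypothesis in the class has error at least $\mu-\nu$. This statement and its two corollaries carry the technique announced in their abstract, and we regard them as the main theorem of that paper. Our contributions are listed below, and Table~\ref{tab:summary} compares the two proofs.

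\begin{itemize}
\item We prove the theorem under condition \eqref{eq:threshold}, together with both corollaries. The part of the proof that is specific to the problem consists of a pointwise inequality and an application of Cauchy--Schwarz. The rest is classical, and we write it out in full.
\item We shorten the proof of a second result of \citet{DSS}, that Multiclass SVM (MSVM) has no larger approximation error than TC. We also point out that its version for One vs.\ All (OvA) depends on how ties are broken.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
& \textbf{Original proof} & \textbf{This proof}\\
\hline
Sauer's and Hoeffding's bounds & quoted & quoted\\
Sharp uniform convergence theorem & quoted & not used\\
Packing and chaining & inside that theorem & written out\\
Sample that is good for all $2^k$ splits & needed & none\\
Estimate of empirical label frequencies & needed & none\\
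Splits of prescribed size & separate coupling lemma & same argument\\
\hline
Dependence of $k$ on $d$ and $\nu$ & $d\ln(1/\nu)/\nu^2$ & $d/\nu^2$\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs}
\label{tab:summary}
\end{table}

\subsection{Related work}

Output codes were proposed by \citet{DB}. Random codes appear in \citet{ASS}, and tree reductions in \citet{BLR}.

The closest work is \citet{DSS}, whose arXiv numbering we follow. We know of no other proof of their lower bound. They construct a sample that represents the distribution under all $2^k$ splits, control its label frequencies, and take a union bound over the behaviors of the class on that sample. The last step produces a factor $\ln(1/\nu)$, which appears at the end of their proof but not in their statement. We do not revisit their sample complexity bounds, for which see also \citet{LL}, or their Theorems~3.6 and~3.7.

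None of our tools is new. Chaining and the packing bound for VC classes are taken from \citet{D67,D78}; \citet[Chapter~8]{V} gives a textbook account. The extension of exponential moment bounds to negatively correlated bits is an idea of \citet{PS}. Suprema of random signed sums have also been used to study averages of VC classes in model theory \citep{BY,KP}. In our proof for MSVM, the idea of weighting nodes geometrically by depth comes from \citet{DSS}, and we replace their margin estimates by a limit. Our contribution to the main theorem is the direct reduction in Section~\ref{sec:techniques}.

\section{Definitions and Preliminaries}

Let $k\ge2$, and let $\cd$ be a distribution over $\cx\times[k]$. We write $\Err_\cd(h)=\prob_{(x,y)\sim\cd}[h(x)\ne y]$, and call $\Err^*_\cd(\ch)=\inf_{h\in\ch}\Err_\cd(h)$ the \emph{approximation error} of $\ch$. All hypotheses are assumed measurable. Throughout,
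\[
p=\max_{i\in[k]}\ \prob_{(x,y)\sim\cd}[y=i].
\]
For $\phi:[k]\to\{\pm1\}$, the law of $(x,\phi(y))$ is denoted $\cd_\phi$.

\begin{definition}
Let $\mu\in(0,1/2]$. A random $\phi:[k]\to\{\pm1\}$ is a \emph{$\mu$-split} if either (1) its values are independent, each being $-1$ with probability $\mu$, or (2) $\phi^{-1}(-1)$ is a uniformly random set of size $\mu k$.
\end{definition}

\paragraph{Tree-based classifiers (TC):} Fix $\ch\subseteq\{\pm1\}^\cx$, a full binary tree $T$, and a bijection $\lambda$ from its leaves to $[k]$. A member of $\ch_T$ places some $h_v\in\ch$ at each internal node $v$. An instance $x$ descends from the root, turning right at $v$ exactly when $h_v(x)=1$, and receives the label of the leaf it reaches. The union of these classes over all $(T,\lambda)$ is $\ch_\trees$.

\paragraph{Error Correcting Output Codes (ECOC):} Fix $M\in\reals^{k\times l}$ and a permutation $\lambda$ of $[k]$. The class $\ch_M$ consists of the predictors $\lambda\circ g$, where
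\begin{equation}\label{eq:decode}
g(x)=\argmax_{i\in[k]}\sum_{j=1}^l M_{ij}h_j(x),\qquad h_1,\ldots,h_l\in\ch.
\end{equation}
Ties are broken by any fixed rule that depends only on $(h_1(x),\ldots,h_l(x))$. OvA is the case in which $\lambda$ is the identity, $l=k$, and $M$ has $1$ on the diagonal and $-1$ elsewhere.

\paragraph{Multiclass SVM (MSVM):} Here $\cx=\reals^d$. The class $\cl$ consists of the maps $x\mapsto\argmax_i s_i(x)$ with $s_1,\ldots,s_k$ affine, where ties go to the least index. The class $\cw$ of halfspaces consists of the signs of affine functions, with $\sign(0)=1$.

\medskip
We quote two standard lemmas.

\begin{lemma}[\citealp{Sauer}]\label{lem:sauer}
A class of VC dimension $d$ has at most $\sum_{i\le d}\binom mi$ distinct restrictions to any $m$ points. This number is at most $t^{-d}(1+t)^m\le t^{-d}e^{tm}$ for every $t\in(0,1]$.
\end{lemma}

\begin{lemma}[\citealp{Hoeffding}]\label{lem:hoeffding}
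For $q\in[0,1]$ and $a\in\reals$, $\ e^{-qa}(1-q+qe^a)\le e^{a^2/8}$.
\end{lemma}

\section{Main Results}

\subsection{Random splits}

In the next three statements, $\ch\subseteq\{\pm1\}^\cx$ has VC dimension $d$, the distribution $\cd$ is arbitrary, $\delta\in(0,1)$, and $\nu>0$.

\begin{theorem}\label{thm:main}
If $\phi$ is a $\mu$-split, then with probability at least $1-\delta$,
\[
\Err^*_{\cd_\phi}(\ch)\ \ge\ \mu-6\sqrt{p\,\bigl(15d+\ln(1/\delta)\bigr)}.
\]
In particular, if $p\le10/k$ and \eqref{eq:threshold} holds with $C=5400$, then $\Err^*_{\cd_\phi}(\ch)\ge\mu-\nu$ with probability at least $1-\delta$.
\end{theorem}

The second assertion is Lemma~3.8 of \citet{DSS}. Their Corollaries~3.9 and~3.10 follow by the reductions they gave, which we include for completeness.

\begin{corollary}\label{cor:tree}
Let $T$ be a tree with $k$ leaves whose smaller root subtree has $\mu k$ leaves, and let $\lambda$ be uniformly random. If $p\le10/k$ and \eqref{eq:threshold} holds with $C=5400$, then $\Err^*_\cd(\ch_T)\ge\mu-\nu$ with probability at least $1-\delta$.
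\end{corollary}

\begin{corollary}\label{cor:ecoc}
Let $d\ge1$, let $M\in\reals^{k\times l}$, and let $\lambda$ be uniformly random. If $p\le10/k$ and $k\ge C'\bigl(dl\ln(2l)+\ln(1/\delta)\bigr)/\nu^2$, where $C'$ is an absolute constant, then $\Err^*_\cd(\ch_M)\ge1/2-\nu$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Containment in MSVM}

The next statement is Theorem~3.5 of \citet{DSS}, with a proviso on ties that cannot be dropped (Note~\ref{note:ties}). Its proof is independent of the results above.

\begin{theorem}\label{thm:contain}
$\Err^*_\cd(\cl)\le\Err^*_\cd(\cw_\trees)$ for every $\cd$ over $\reals^d\times[k]$. If $d\ge2$ and $k\ge3$, the inequality is strict for some $\cd$. Both claims also hold for $\cw_\OvA$, provided OvA outputs the least $i$ with $h_i(x)=1$, and outputs $k$ when there is none.
\end{theorem}

\section{Proof Techniques}\label{sec:techniques}

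We give the reduction behind Theorem~\ref{thm:main} here, and complete the proof in the appendix. Put $\xi_i=\one[\phi(i)=-1]$. For a bounded measurable $f:\cx\to\reals$, define
\[
Z(f)=\E_{(x,y)\sim\cd}\bigl[(\mu-\xi_y)f(x)\bigr],
\qquad
\|f\|^2=\E_{(x,y)\sim\cd}\bigl[f(x)^2\bigr].
\]
Thus $Z$ is a linear functional, random only through $\phi$, and $|Z(f)|\le\|f\|$.

The first observation is that $Z(h)$ bounds the advantage of $h$ over the trivial error $\mu$. Since $\phi(y)=1-2\xi_y$, every $h:\cx\to\{\pm1\}$ satisfies
\[
\one[h(x)\ne\phi(y)]+(\mu-\xi_y)h(x)=\frac{1-h(x)}2+\mu h(x)\in\{\mu,1-\mu\}.
\]
Both values are at least $\mu$, so averaging over $\cd$ gives
\begin{equation}\label{eq:advantage}
\Err_{\cd_\phi}(h)\ \ge\ \mu-Z(h).
\end{equation}

The second observation is that $Z(f)$ has small coefficients. Let $c_i=\E_\cd\bigl[f(x)\one[y=i]\bigr]$. By Cauchy--Schwarz, $c_i^2\le p\,\E_\cd\bigl[f(x)^2\one[y=i]\bigr]$. Hence
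\begin{equation}\label{eq:coefficients}
Z(f)=\sum_{i=1}^kc_i(\mu-\xi_i),\qquad \sum_{i=1}^kc_i^2\le p\|f\|^2.
\end{equation}

So $Z$ obeys the same kind of tail bound as a Rademacher average over $1/p$ examples, in the norm given by $\cd$ itself. A VC class has small nets in this norm, whatever $\cd$ is. We can therefore bound $\sup_hZ(h)$ by a union bound over nets, without first replacing $\cd$ by a sample.

\section{Implications}

Theorem~\ref{thm:main} depends on the distribution only through its heaviest label. Random splits thus fail whenever $pd\ll1$. The proof also uses little about the split: only that a set of $s$ labels is entirely negative with probability at most $\mu^s$, and entirely positive with probability at most $(1-\mu)^s$. For example, it applies when the labels are divided into blocks and a $\mu$-split is drawn independently in each block.

Finally, the use of nets at several scales reflects the strength of the statement. Let $\cd$ be uniform on $k$ pairs $(x_i,i)$, and let the values of $\phi$ be independent fair signs. Then
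\[
\Err^*_{\cd_\phi}(\ch)=\frac12-\frac1{2k}\max_{h\in\ch}\sum_{i=1}^k\phi(i)h(x_i).
\]
Any proof that reaches \eqref{eq:threshold} therefore yields the sharp $O(\sqrt{d/k})$ bound on the Rademacher complexity of a VC class. Apart from \eqref{eq:advantage}, \eqref{eq:coefficients} and a few lines on negative correlation, our proof is just the standard proof of this special case.

\appendix

\section{Proofs}

\subsection{Random splits}

We keep the notation $\xi$, $Z$ and $\|\cdot\|$ of Section~\ref{sec:techniques}.

\begin{lemma}\label{lem:tail}
For every bounded measurable $f$ and every $u>0$, $\ \prob_\phi\bigl[Z(f)>\|f\|\sqrt{pu}\,\bigr]\le e^{-u}$.
\end{lemma}

\begin{proof}
We may assume $\|f\|>0$, since otherwise $Z(f)=0$. Let $(\eta,q)$ be either $(\xi,\mu)$ or $(1-\xi,1-\mu)$. For every $S\subseteq[k]$ we have $\E\prod_{i\in S}\eta_i\le q^{|S|}$. Indeed, equality holds under rule (1), and under rule (2) the left side is either $0$ or $\prod_{r=0}^{|S|-1}\frac{qk-r}{k-r}$. For $a_1,\ldots,a_k\ge0$, the product $\prod_i(1+(e^{a_i}-1)\eta_i)=e^{\sum_ia_i\eta_i}$ expands into such monomials with nonnegative coefficients. With Lemma~\ref{lem:hoeffding}, this gives
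\[
\E\, e^{\sum_ia_i(\eta_i-q)}\le\prod_ie^{-qa_i}\bigl(1+(e^{a_i}-1)q\bigr)\le e^{\sum_ia_i^2/8}.
\]
Split the sum in \eqref{eq:coefficients} as $Z_++Z_-$ according to the sign of $c_i$. The last bound applies to $Z_+$ with $\eta=1-\xi$, and to $Z_-$ with $\eta=\xi$. So for $s>0$,
\[
\E\,e^{sZ(f)}\le\bigl(\E\,e^{2sZ_+}\cdot\E\,e^{2sZ_-}\bigr)^{1/2}\le e^{s^2\sum_ic_i^2/4}\le e^{s^2p\|f\|^2/4}.
\]
Now apply Markov's inequality with $s=2\sqrt{u/p}\,/\|f\|$.
\end{proof}

\begin{lemma}[after \citealp{D78}]\label{lem:packing}
Let $0<r\le1$. If $h_1,\ldots,h_N\in\ch$ satisfy $\|h_a-h_b\|>r$ for all $a\ne b$, then $N\le(4/r)^{4d}$.
\end{lemma}

\begin{proof}
Any two of the functions disagree with probability more than $\epsilon=r^2/4$. Draw $m=\lfloor2\ln(N)/\epsilon\rfloor$ independent instances. The probability that some pair agrees on all of them is at most $\frac12N^2e^{-\epsilon m}\le\frac12e^{\epsilon}<1$. Hence the $N$ functions have distinct restrictions to some $m$ points. Lemma~\ref{lem:sauer} with $t=\epsilon/4$ gives $N\le(4/\epsilon)^d\sqrt N$, which is the claim.
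\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u=15d+\ln(1/\delta)$. By \eqref{eq:advantage}, it suffices to show that $\sup_{h\in\ch}Z(h)\le6\sqrt{pu}$ with probability at least $1-\delta$. If $d=0$, then $\ch$ is a single function and Lemma~\ref{lem:tail} applies directly. Assume $d\ge1$.

Let $\cn_0=\{0\}$. For $j\ge1$, let $\cn_j$ be a maximal subset of $\ch$ with pairwise distances above $2^{-j}$. A \emph{link of level $j$} is a difference $g-g'$ of norm at most $3\cdot2^{-j}$, with $g\in\cn_j$ and $g'\in\cn_{j-1}$. By Lemma~\ref{lem:packing}, there are at most $2^{4d(j+2)}2^{4d(j+1)}\le e^{14dj}$ such links. Apply Lemma~\ref{lem:tail} to each of them, with $ju$ in place of $u$. Outside an event of probability at most
\[
\sum_{j\ge1}e^{14dj-ju}=\sum_{j\ge1}(\delta e^{-d})^j\le\delta,
\]
every link $f$ of every level $j$ satisfies $Z(f)\le3\cdot2^{-j}\sqrt{pju}$.

Given $h\in\ch$, choose $g_j\in\cn_j$ with $\|h-g_j\|\le2^{-j}$ for each $j\ge0$. This is possible by maximality for $j\ge1$, and because $\|h\|=1$ for $j=0$. Then $g_j-g_{j-1}$ is a link of level $j$, and $|Z(h)-Z(g_j)|\le2^{-j}\to0$. Hence, outside the same event,
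\[
Z(h)=\sum_{j\ge1}Z(g_j-g_{j-1})\le3\sqrt{pu}\,\sum_{j\ge1}j2^{-j}=6\sqrt{pu}.\qedhere
\]
\end{proof}

\subsection{Trees and ECOC}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
After mirroring $T$ and replacing $\ch$ by $-\ch$ if necessary, the smaller root subtree is on the left. Set $\phi(i)=-1$ exactly when the leaf labeled $i$ lies in it. This is a $\mu$-split. A tree classifier errs on $(x,y)$ whenever its root does not output $\phi(y)$. Thus $\Err^*_\cd(\ch_T)\ge\Err^*_{\cd_\phi}(\ch)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ecoc}]
Fix $\psi:[k]\to\{\pm1\}$ with exactly $\lfloor k/2\rfloor$ negative values, and let $\cg$ consist of the functions $\psi\circ g$ with $g$ as in \eqref{eq:decode}. This class does not depend on $\lambda$. Each of its members is the same Boolean function applied to $l$ members of $\ch$. So if $\cg$ shatters $m$ points, Lemma~\ref{lem:sauer} with $t=1/(2l)$ gives $2^m\le(2l)^{dl}e^{m/2}$, and therefore $m\le6dl\ln(2l)$.

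The map $\phi=\psi\circ\lambda^{-1}$ is a $\mu$-split with $\mu\ge\frac12-\frac1{2k}\ge\frac12-\sqrt p$. If $\lambda(g(x))=y$, then $\psi(g(x))=\phi(y)$. By Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\Err^*_\cd(\ch_M)\ge\Err^*_{\cd_\phi}(\cg)\ge\frac12-7\sqrt{p\,\bigl(90dl\ln(2l)+\ln(1/\delta)\bigr)}.
\]
The claim follows with $C'=49\cdot900$.
\end{proof}

\subsection{Multiclass SVM and One vs.\ All}

\begin{proof}[Proof of Theorem~\ref{thm:contain}]
Let $h$ be a tree classifier with $h_v=\sign\circ\, a_v$, where each $a_v$ is affine. Let $R_i$ be the set of nodes at which the path to label $i$ turns right. For $t=1,2,\ldots$, define $h^t\in\cl$ by the scores
\[
s_i(x)=\sum_{v\in R_i}t^{-2\depth(v)}\bigl(t\,a_v(x)+1\bigr).
\]
Fix $x$, let $i=h(x)$ and $j\ne i$, and let $v$ be the node at which the paths to $i$ and $j$ part. The terms above $v$ cancel in $s_i-s_j$, so
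\[
t^{2\depth(v)}\bigl(s_i(x)-s_j(x)\bigr)=h_v(x)\bigl(t\,a_v(x)+1\bigr)+O(1/t).
\]
The first term on the right is at least $1$ for large $t$, even if $a_v(x)=0$. Thus $h^t(x)=h(x)$ for all large $t$. By dominated convergence, $\Err_\cd(h^t)\to\Err_\cd(h)$, which proves the inequality.

For strictness, take unit vectors $u_1,u_2,u_3$ with sum zero. Give label $i\in[3]$ to $u_i$ and to the two points $4u_i+3u_j$ with $j\in[3]\setminus\{i\}$. Let $\cd$ be uniform on these nine examples. The scores $\langle u_i,x\rangle$ for $i\le3$, and $0$ for $i>3$, make no error. In any tree, the lowest common ancestor of labels $1,2,3$ separates one of them, $i$, from the other two, $j$ and $j'$. No halfspace separates the corresponding examples, because $u_i$ is the midpoint of $4u_j+3u_i$ and $4u_{j'}+3u_i$. Hence $\Err^*_\cd(\cw_\trees)\ge1/9$.

Under the stated rule, OvA tests $h_1,\ldots,h_{k-1}$ in order, stops at the first positive answer, and otherwise outputs $k$. This is a tree classifier, so both claims carry over.
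\end{proof}

\begin{note}\label{note:ties}
The appendix of \citet{DSS} sends every tie to the least index, so OvA outputs $1$ when all its classifiers are negative. Under that convention the containment fails. Take $h_1(x)=\sign(-1-x_1)$, $h_2(x)=\sign(-x_1)$, and $h_i\equiv-1$ for $i>2$. The collinear points $-e_1,0,e_1$ then receive the labels $1,2,1$. No member of $\cl$ labels them this way, since its decision regions are convex.
\end{note}

\end{document}
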